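# Limits of Random Partitioning for Relevant and Diverse Selection with Negative-Type Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to select $k$ relevant and diverse items out of $n$ is to split the data at random into $l$ parts, keep $k'$ items from each part, and choose from the resulting pool. Nguyen and Kan give a ratio of $1/16$ for the greedy version of this scheme, DGDS. We determine how far the ratio can be raised when $k$ is large, quality is additive, and the distance is of negative type. The best ratio valid for all $n$ and all $l\ge2$, with $k'$ independent of $n$, is $12-8\sqrt2\approx0.686$. If the distance is also a metric, it is $1-s^2\approx0.788$, where $s\in(0,1)$ solves $s^3-3s^2-s+1=0$.

A normalized greedy rule in each part, followed by local search on the pool, attains these ratios in expectation up to $\varepsilon+O(1/k)$ once $k'\ge C_\varepsilon\lceil k/l\rceil$. When $l\gg k$, no rule that keeps a vanishing fraction of its part does asymptotically better. For the Euclidean distance alone, we place the optimal ratio between $0.787$ and $0.919$.

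## 1 Introduction

**Distributed selection** is used when a catalog is too large for a sequential method. DGDS (Ghadiri and Schmidt, 2019) runs greedy selection on random parts and then again on the pooled results. Nguyen and Kan (2025) raise its guarantee from $1/31$ to $1/16$ for additive quality. They also propose MUSS, which replaces the random parts by pruned k-means clusters.

**The difficulty** is that the value of an item depends on items stored elsewhere. An item may look ordinary within its part and yet lie directly opposite a group of outliers that the part never sees. We ask how much this must cost when computation is unlimited.

**Known results** do not answer this for the distances usually placed on embeddings. In general metrics, random partitioning asymptotically achieves $1/2$ (Epasto et al., 2019). Euclidean, Manhattan, Jaccard and cosine distances are all of negative type, and for these a centralized algorithm achieves $1-5/k$ (Cevallos et al., 2017). Distributed methods approach $1$ with summaries exponential in the doubling dimension (Ceccarello et al., 2017). We know of no earlier dimension-free guarantee above $1/2$ for these distances.

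**In this paper** we find the limit. Our contributions are as follows.

- We construct instances on which every local rule is held to $0.686\ldots$ for squared Euclidean or cosine distance, to $0.787\ldots$ for metrics of negative type, and below $0.919$ for Euclidean distance. These bounds apply when $1\ll k\ll l$ and $k'\ll n/l$ (Theorem 7).
- We show that the pool of normalized greedy selection matches the first two bounds for large $k$, provided $k'\ge C_\varepsilon\lceil k/l\rceil$ (Theorem 5). The main step is to show that greedy runs on different random parts nearly agree in mean and variance at some prefix length. Our $C_\varepsilon$ is exponential in $\mathrm{poly}(1/\varepsilon)$, so we also give a rule of polynomial expected size (Theorem 6).
- We show that MUSS has no purely multiplicative constant guarantee if it prunes even one cluster, although the clustering may be globally optimal (Proposition 8).

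**Table 1.** Ratios under random partitioning. The last three rows take $k\to\infty$ and the worst case over $n$ and $l$.

| Distances | Achieved | Cannot be exceeded |
|---|---|---|
| Metrics (Nguyen and Kan) | $1/16$ | |
| Metrics (Epasto et al.) | asymptotically $1/2$ | |
| Negative type | $0.6862\ldots$ | $0.6862\ldots$ |
| Metrics of negative type | $0.7876\ldots$ | $0.7876\ldots$ |
| Euclidean | $0.7876\ldots$ | $0.919$ |

## 2 Selection from Random Parts

### 2.1 Problem Formulation

Let $\mathcal U$ be a set of $n$ items with qualities $q(u)\ge0$ and a distance $d$. Fix $3\le k\le n$ and $\lambda\in[0,1]$. The objective is

$$F(S)=\lambda\sum_{u\in S}q(u)+(1-\lambda)\sum_{u,v\in S}d(u,v),$$

where the second sum runs over ordered pairs. Let $\mathcal O$ be an optimal $k$-set. We assume $F(\mathcal O)>0$.

The distance is of *negative type* if $d(u,v)=\|\phi(u)-\phi(v)\|^2$ for some map $\phi$ into a Euclidean space. It need not satisfy the triangle inequality.

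Each item is placed independently and uniformly in one of the parts $\mathcal U_1,\dots,\mathcal U_l$, where $l\ge2$. A *local rule* sees the identifiers, coordinates and qualities of the items in one part, and keeps some of these items. It knows $n,k,l,\lambda$ and may use shared randomness. The *pool* $P$ consists of all kept items, and

$$\mathrm{val}(P)=\max\{F(S):S\subseteq P,\ |S|\le k\}.$$

Let $s=0.4608\ldots$ be the unique root of $s^3-3s^2-s+1$ in $(0,1)$, and put

$$\rho_{\rm neg}=12-8\sqrt2,\qquad \rho_{\rm met}=1-s^2.$$

Throughout, $d$ is of negative type. We write $\rho=\rho_{\rm met}$ if $d$ is a metric, and $\rho=\rho_{\rm neg}$ otherwise.

### 2.2 Greedy Selection

**Step 1.** Each part keeps $G_{k'}(\mathcal U_i)$, defined as follows.

> **Algorithm 1: normalized greedy $G_t(X)$.** Start with $S$ containing the item of $X$ of highest quality. Until $|S|=t$ or $S=X$, add the item $u\in X\setminus S$ that maximizes
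> $$\frac{\lambda}{2(k-1)}\,q(u)+\frac{1-\lambda}{|S|}\sum_{v\in S}d(u,v).$$
> Break all ties by a fixed order on $\mathcal U$. Set $G_t(\emptyset)=\emptyset$.

For $\lambda=0$ this is the local step of DGDS. Nguyen and Kan also divide by $|S|$ in their implementation. Algorithm 1 is *consistent*: deleting an unselected item from $X$ does not change the output.

**Step 2.** Following Gollapudi and Sharma (2009), absorb quality into the distance. Put $\tilde d(u,u)=0$ and

$$\tilde d(u,v)=(1-\lambda)d(u,v)+\frac{\lambda(q(u)+q(v))}{2(k-1)}\qquad(u\ne v).$$

Then $F(S)=\sum_{u,v\in S}\tilde d(u,v)$ whenever $|S|=k$. Giving each item a private orthogonal coordinate shows that $\tilde d$ is of negative type. It satisfies the triangle inequality if $d$ does.

For such distances, the local search of Cevallos et al. (2017, Theorem 1) finds a $k$-subset of $P$ with value at least $(1-5/k)\,\mathrm{val}(P)$ in $O(|P|k^2\log k)$ operations. We return this subset, or all of $P$ if $|P|<k$. It therefore suffices to analyze $\mathrm{val}(P)$.

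### 2.3 Theoretical Properties

All proofs appear in Appendix B. For Lemmas 1–4 and Theorems 5–6, identify items with points such that $\|u-v\|^2=\tilde d(u,v)$. For a set or probability distribution $A$, let $\mu(A)$ be its mean and $V(A)$ the mean squared distance to $\mu(A)$.

In this notation $F(S)=2k^2V(S)$ for $k$-sets, and Algorithm 1 adds the unselected item farthest from the current mean. We translate and scale so that $\mu(\mathcal O)=0$ and $V(\mathcal O)=1$.

The first lemma confines the items that greedy rejects to a ball.

**Lemma 1.** *For $t\ge2$, let $H_t=\sum_{j\le t}1/j$, $\theta_t=\sqrt{H_t/t}$ and $\eta_t=2\theta_t/(1-\theta_t)$. If $S=G_t(X)$ and $u\in X\setminus S$, then*

$$\|u-\mu(S)\|^2\le(1+\eta_t)V(S).$$

Different parts could produce very different balls. The next lemma rules this out at one prefix length. For an integer $M\ge2$, let $c_M\ge12$ be the least integer such that $\eta_t\le1/M$ for all $t\ge c_M$. Note that $c_M=O(M^2\log M)$.

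**Lemma 2.** *Let $\delta=1/M$, $t_0=c_M\lceil k/l\rceil$ and $K=t_0M^M$, and suppose $n\ge2Kl$. There are an integer $t\in[t_0,K]$, a point $c$ and a number $v$, all independent of the partition, such that each part satisfies*

$$|G_t(\mathcal U_i)|=t\quad\text{and}\quad |V(G_t(\mathcal U_i))-v|+\|\mu(G_t(\mathcal U_i))-c\|^2\le\sqrt\delta\tag{1}$$

*with probability at least $1-61\sqrt\delta$.*

The two constants arise when the optimal items inside a ball are replaced by the set that defines the ball. Put $\kappa=\rho_{\rm met}$ if $d$ is a metric, and $\kappa=2\sqrt2-2=\sqrt{\rho_{\rm neg}}$ otherwise.

**Lemma 3.** *Let $A\subseteq\mathcal U$ be nonempty, let $e\ge0$, and let*

$$J=\{o\in\mathcal O:\|o-\mu(A)\|^2>V(A)+e\}.$$

*Let the distribution $\pi$ place mass $\kappa/k$ on each item of $J$ and spread the remaining mass uniformly over $A$. Then $V(\pi)\ge\rho-e$.*

**Lemma 4.** *If moreover $A\subseteq P$ and $|A|\ge6k$, then*

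$$\frac{\mathrm{val}(P)}{F(\mathcal O)}\ge\Big(1-\frac2k\Big)\Big(\rho-e-\frac1k\sum_{o\in J\setminus P}(2\|o\|^2+6)\Big).$$

These lemmas give two guarantees.

**Theorem 5.** *For every $\varepsilon\in(0,1/2)$ there is $C_\varepsilon=\exp(O(\varepsilon^{-4}\log(1/\varepsilon)))$ with the following property. If $d$ is of negative type and $k'\ge C_\varepsilon\lceil k/l\rceil$, then the pool $P=\bigcup_iG_{k'}(\mathcal U_i)$ satisfies*

$$\mathbb E\,\mathrm{val}(P)\ge(1-2/k)(\rho-\varepsilon)F(\mathcal O).$$

**Theorem 6.** *For every $\varepsilon\in(0,1/2)$, a polynomial-time local rule gives the same guarantee for distances of negative type while keeping $O(k\varepsilon^{-2}+\varepsilon^{-4}\log(1/\varepsilon))$ items per part in expectation.*

Finally, the constants cannot be improved.

**Theorem 7.** *Let $n\ge2k$ and $\lambda<1$, and fix any local rule that keeps at most $k'$ items per part. In each case below there is an instance on $n$ items, with $q=0$, on which*

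$$\mathbb E\,\mathrm{val}(P)\le\Big(\bar\rho+O\Big(\frac1k+\frac kl+\frac{k'l}{n}\Big)\Big)F(\mathcal O).$$

- *(a) For squared Euclidean distance and for cosine distance, $\bar\rho=\rho_{\rm neg}$.*
- *(b) For metrics of negative type, $\bar\rho=\rho_{\rm met}$. If the rule accesses coordinates only through pairwise distances, the metric can be taken to be Manhattan.*
- *(c) For Euclidean distance, $\bar\rho=0.9187$.*

*The implied constant is absolute. The dimension of the instances grows with $n$.*

### 2.4 Discussion

**Consequences for DGDS.** The ratio $1/16$ is the product of $1/8$ for the pool and $1/2$ for the final greedy step. Take $k'=k$, as in that analysis. Theorem 5 then applies as soon as $k,l\ge2C_\varepsilon$. For metrics of negative type and the normalized rule, the first factor becomes $0.787-\varepsilon-2/k$, and local search raises the second to $1-5/k$. Theorem 5 also allows $k'$ much smaller than $k$ when $k$ and $l$ are large. By Theorem 7, once $l\gg k$, a further constant gain requires keeping a constant fraction of the data.

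**Clustering with pruning.** The guarantee for MUSS (Nguyen and Kan, 2025, Theorem 8) subtracts a multiple of the largest cluster radius. Such a term is necessary. Recall that MUSS chooses $m$ of $l$ clusters greedily, by centroid distance and median quality, with weight $\lambda_c$ on quality. It then selects from these clusters and from the $k$ items of highest quality.

**Proposition 8.** *Let $k$ be even, let $n/l\ge k$ be an integer, and let $m<l$, $\lambda<1$ and $\lambda_c>0$. There is a Euclidean instance on which MUSS, given the unique optimal k-means clustering, has ratio at most $2\sqrt{l/n}$.*

## 3 Conclusion

For large $k$ and the worst number of parts, we have found the optimal ratio of selection from random parts, both for distances of negative type and for metrics of negative type. Normalized greedy selection is an optimal local rule in both cases.

We have not determined the exact Euclidean constant, the optimal ratio when $l$ is comparable to $k$, or whether $C_\varepsilon$ can be polynomial. Our value of $C_\varepsilon$ is too large to guide practical choices of $k'$.

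## Appendix A: Related Work

### A.1 Centralized Selection

**Greedy selection** with a rescaled quality term achieves $1/2$ in any metric (Borodin et al., 2017). For negative type, Cevallos et al. (2016, 2017) obtain approximation schemes by rounding a convex relaxation and by local search. Lemma 4 uses the same relaxation.

**Enclosing balls** supply two of our ideas. Repeatedly adding the point farthest from the mean is the iteration of Bădoiu and Clarkson (2003), in which points may repeat. Lemma 1 treats the case where they may not. Agarwal and Sharathkumar (2015) prove a streaming lower bound of $(1+\sqrt2)/2$ for the radius of an enclosing ball, by hiding a point on a sphere opposite a later point. Theorem 7(a) adapts their configuration, and $\rho_{\rm neg}$ is the inverse square of their constant.

### A.2 Distributed Selection

**Composable core-sets** were introduced by Indyk et al. (2014), and their randomized form by Mirrokni and Zadimoghaddam (2015). For metric diversity under random partitioning, Abbasi Zadeh et al. (2017) obtain $1/4$. The closest earlier result is the asymptotic $1/2$ of Epasto et al. (2019), who also use summaries smaller than $k$. Ghadiri and Schmidt (2019) allow submodular quality, which we do not.

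**Sampling arguments** based on the consistency of greedy are due to Mirrokni and Zadimoghaddam (2015) and Barbosa et al. (2015). The count in (3) below is a form of the sampling lemma of Gärtner and Welzl (2001). The rule in Theorem 6 is in the spirit of sample-and-prune (Kumar et al., 2013).

## Appendix B: Proofs of Lemmas and Theorems

We first record two consequences of the normalization $\mu(\mathcal O)=0$, $V(\mathcal O)=1$:

$$\sum_{o\in\mathcal O}\|o\|^2=k,\qquad \|u\|^2\le2\quad\text{for }u\notin\mathcal O.\tag{2}$$

For the second, exchanging $o\in\mathcal O$ for $u$ cannot increase $F$. Hence

$$\sum_{o'\in\mathcal O\setminus\{o\}}\|u-o'\|^2\le\sum_{o'\in\mathcal O}\|o-o'\|^2.$$

Summing over $o$ gives $(k-1)k(\|u\|^2+1)\le2k^2$, so $\|u\|^2\le(k+1)/(k-1)\le2$.

By (2), every distribution on $\mathcal U$ whose masses are at most $1/k$ has second moment at most $3$.

### B.1 Proof of Lemma 1

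Since $u$ is unselected, $|S|=t$. Let $z_1,\dots,z_t$ be the selected items in order. Let $\mu_j$ be the mean of the first $j$ of them, and let $W_j=\sum_{i\le j}\|z_i-\mu_j\|^2$. For $1\le j<t$ put $r_j=\|z_{j+1}-\mu_j\|$. Then

$$W_{j+1}=W_j+\frac{j}{j+1}r_j^2.$$

Let $a$ minimize $r_j$, and put $r=r_a$. For every $j\le t$,

$$W_t-W_j\ge r^2(t-j-H_t+H_j).$$

Taking $j=1$ gives $V(S)\ge r^2(1-\theta_t^2)$.

By the greedy choice, $u$ and all $z_i$ with $i>a$ lie within distance $r$ of $\mu_a$. Therefore

$$W_t+t\|\mu_t-\mu_a\|^2=\sum_{i\le t}\|z_i-\mu_a\|^2\le W_a+(t-a)r^2.$$

Comparing with the case $j=a$ above gives $\|\mu_t-\mu_a\|\le\theta_tr$. Thus

$$\|u-\mu_t\|^2\le(1+\theta_t)^2r^2\le\frac{1+\theta_t}{1-\theta_t}V(S).\qquad\blacksquare$$

### B.2 Proof of Lemma 2

Let $X$ and $Y$ be independent random sets, each containing every item independently with probability $1/l$. Each has the distribution of one part. By Chebyshev's inequality,

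$$\Pr[|X|<K]\le4l/n\le2/K\le\delta.$$

Pad the list $G_t(X)$ with zero vectors to length $t$, and let $\mu_t(X)$ and $v_t(X)$ be its mean and variance. By (2),

$$v_t(X)+\|\mu_t(X)\|^2\le2+\frac1t\sum_{o\in\mathcal O\cap X}\|o\|^2.$$

For $t\ge t_0\ge k/l$, the right side has expectation at most $3$.

*Choosing the prefix length.* The values $\mathbb E\,v_t(X)$ at $t=t_0,t_0M,\dots,t_0M^M$ lie in $[0,3]$. So two consecutive lengths $t$ and $T=Mt$ satisfy

$$\mathbb E\,v_t(X)-\mathbb E\,v_T(Y)\le3\delta.$$

*Few items of $Y$ escape the ball of $X$.* Let $B=\{u\in Y:u\in G_t(X\cup\{u\})\}$. The event $u\in G_t(X\cup\{u\})$ is independent of $Y$ and of the event $u\in X$. Hence

$$\mathbb E|B|=\sum_u\frac1l\Pr[u\in G_t(X\cup\{u\})]=\mathbb E|G_t(X)|\le t.\tag{3}$$

The same computation gives $\mathbb E[\,|B|\mid o\in X]\le t$ for every item $o$. Only the term $u=o$ changes, and it is at most $\Pr[o\in G_t(X)\mid o\in X]$. Consequently

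$$\mathbb E\big[\,|B|\,\|\mu_t(X)\|^2\big]\le2t+\frac1t\sum_{o\in\mathcal O}\|o\|^2\,\frac tl\le3t.$$

By (2) and $B\subseteq Y$, we also have $\mathbb E\sum_{u\in B}\|u\|^2\le2t+k/l\le3t$. These two bounds give

$$\mathbb E\sum_{u\in B}\|u-\mu_t(X)\|^2\le12t.$$

*Comparing the two runs.* If $u\in Y\setminus B$, consistency and Lemma 1 give $\|u-\mu_t(X)\|^2\le(1+\delta)v_t(X)$. Averaging the squared distance to $\mu_t(X)$ over the padded list $G_T(Y)$ yields

$$v_T(Y)+\|\mu_T(Y)-\mu_t(X)\|^2\le v_t(X)+\xi,$$

where

$$\xi=\delta v_t(X)+\frac1T\sum_{u\in B}\|u-\mu_t(X)\|^2+\mathbf 1[|Y|<T]\,\|\mu_t(X)\|^2.$$

Here $\xi\ge0$ and $\mathbb E\xi\le3\delta+12\delta+3\delta=18\delta$.

Put $\Gamma=v_t(X)-v_T(Y)+\xi$. Then $\Gamma\ge\|\mu_T(Y)-\mu_t(X)\|^2$ and $\mathbb E\Gamma\le21\delta$. Also $|v_t(X)-v_T(Y)|\le\Gamma+\xi$. Therefore

$$\mathbb E\big[\,|v_t(X)-v_T(Y)|+\|\mu_t(X)-\mu_T(Y)\|^2\big]\le60\delta.$$

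Fix a value of $Y$ for which the expectation over $X$ is at most $60\delta$, and set $c=\mu_T(Y)$ and $v=v_T(Y)$. By Markov's inequality, (1) fails with probability at most $60\sqrt\delta+\delta\le61\sqrt\delta$. $\blacksquare$

### B.3 Proof of Lemma 3

In this proof only, move the origin to $\mu(A)$. Let $I=\mathcal O\setminus J$, $y=|J|/k$, $x=1-y$ and $\sigma=V(A)+e$. Put $a=\mu(I)$ and $b=\mu(J)$, and let $h$ be the mean of $\|o\|^2$ over $J$. A mean over an empty set is read as $0$. Then $\|a\|^2\le\sigma$ and $\|b\|^2\le h$. Define

$$L=(1-\kappa y)\sigma+\kappa yh-\kappa^2y^2\|b\|^2,\qquad U=x\sigma+yh-\|xa+yb\|^2.$$

We have $V(\pi)\ge L-e$ and $1=V(\mathcal O)\le U$. It suffices to prove $L\ge\rho U$.

*General case.* Here $\rho=\kappa^2$ and $1/\kappa=1+\beta$, where $\beta=(\sqrt2-1)/2$ satisfies $\beta+\beta^2=1/4$. Expanding,

$$\frac L{\kappa^2}-U=\Big(\beta x+\frac14\Big)\sigma+\beta yh+x^2\|a\|^2+2xy\langle a,b\rangle.$$

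Using $h\ge\|b\|^2$ and completing the square in $b$, this is at least

$$\Big(\beta x+\frac14\Big)\sigma-x^2\Big(\frac y\beta-1\Big)\|a\|^2.$$

If $y\le\beta$, this is nonnegative. Otherwise use $\|a\|^2\le\sigma$ and $x^2y/\beta\le x/(4\beta)=(1+\beta)x$. The expression is then at least $\sigma(x-1/2)^2\ge0$.

*Metric case.* Here $\rho=\kappa=1-s^2$, and the equation for $s$ reads $\kappa(1-s)=2s^2$. The triangle inequality for $\tilde d$ says that $\langle o-w,o'-w\rangle\ge0$ for all items $o,o',w$. Averaging over $o\in I$, $o'\in J$ and $w\in A$ gives

$$p:=-\langle a,b\rangle\le V(A)\le\sigma.$$

This also holds trivially if $I$ or $J$ is empty. Now

$$L-\kappa U=s^2\sigma+\kappa\|xa+syb\|^2-2\kappa(1-s)xyp=s^2(\sigma-4xyp)+\kappa\|xa+syb\|^2.$$

Since $4xy\le1$, the right side is nonnegative. $\blacksquare$

### B.4 Proof of Lemma 4

In both cases $\kappa<5/6$, so every mass of $\pi$ is at most $\kappa/k+1/(6k)\le1/k$. Move the mass on $J\setminus P$ to items of $A$, keeping all masses at most $1/k$. This is possible because $|A|\ge k$. The resulting distribution $\pi'$ is supported on $P$.

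Since $V(\pi)=\frac12\sum_{u,v}\pi_u\pi_v\|u-v\|^2$ and $\pi$ has second moment at most $3$,

$$V(\pi')\ge V(\pi)-\sum_{o\in J\setminus P}\pi_o\sum_u\pi_u\|o-u\|^2\ge\rho-e-\frac1k\sum_{o\in J\setminus P}(2\|o\|^2+6).$$

We now use dependent rounding (Srinivasan, 2001). Given numbers $x_u\in[0,1]$ with sum $k$, it produces a random $k$-set $S$ with $\Pr[u\in S]=x_u$ and $\Pr[u,v\in S]\le x_ux_v$ for $u\ne v$. Take $x_u=k\pi'_u$.

The covariance matrix $\Sigma$ of the indicators of $S$ has zero row sums, nonpositive off-diagonal entries, and $\Sigma_{uu}\le x_u$. Hence

$$k^2\,\mathbb E\|\mu(S)-\mu(\pi')\|^2=\frac12\sum_{u\ne v}|\Sigma_{uv}|\,\|u-v\|^2\le2\sum_u\Sigma_{uu}\|u-\mu(\pi')\|^2\le2kV(\pi').$$

It follows that

$$\mathbb EV(S)=V(\pi')-\mathbb E\|\mu(S)-\mu(\pi')\|^2\ge(1-2/k)V(\pi').$$

Finally, $F(S)/F(\mathcal O)=V(S)$. $\blacksquare$

### B.5 Proof of Theorem 5

Use the notation of Lemma 2, with $M$ a sufficiently large constant multiple of $\varepsilon^{-4}$. Put $C_\varepsilon=2c_MM^{M+1}$, so that $k'\ge2KM$.

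Suppose first that $n<2Kl$. An item is discarded only if at least $k'$ other items share its part. By Markov's inequality this has probability at most $\delta$. So $\mathbb EF(\mathcal O\cap P)\ge(1-2\delta)F(\mathcal O)$, which suffices.

Now suppose $n\ge2Kl$. Take $t,c,v$ from Lemma 2, put $\gamma=\sqrt\delta$, and call a set of items *good* if it satisfies (1). Let $A$ be the union of the sets $G_t(\mathcal U_i)$ over the good parts. Since $t\le k'$, we have $A\subseteq P$.

With probability at least $1-122\gamma$, at least half of the parts are good. On this event,

$$|A|\ge lt/2\ge6k,\qquad\|\mu(A)-c\|\le\sqrt\gamma,\qquad v-\gamma\le V(A)\le3.$$

If an item $o\notin P$ lies in a good part, Lemma 1 gives

$$\|o-\mu(A)\|\le\sqrt{(1+\delta)(V(A)+2\gamma)}+2\sqrt\gamma.$$

So $\|o-\mu(A)\|^2\le V(A)+e$ for a fixed $e=O(\sqrt\gamma)$. With this $e$, every item of $J\setminus P$ has been discarded by a part that is not good.

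Fix $o\in\mathcal O$ and condition on $o\in\mathcal U_i$. If $o$ is discarded and $\mathcal U_i$ is not good, then $\mathcal U_i\setminus\{o\}$ is not good either, by consistency. This set is distributed as a part conditioned on not containing $o$. So the event has probability at most $61\gamma/(1-1/l)\le122\gamma$.

By (2), $\frac1k\sum_{o\in\mathcal O}(2\|o\|^2+6)=8$. Lemma 4 therefore gives

$$\frac{\mathbb E\,\mathrm{val}(P)}{F(\mathcal O)}\ge\Big(1-\frac2k\Big)\big(\rho-122\gamma-e-8\cdot122\gamma\big).$$

The error terms total $O(M^{-1/4})$, which is at most $\varepsilon$. $\blacksquare$

### B.6 Proof of Theorem 6

Let $M=\lceil11/\varepsilon\rceil$ and $t=\max(6k,c_M)$. Each part assigns its items independently and uniformly to $M$ blocks. A block $Y$ *accepts* an item $u$ if $u\in G_t(Y\cup\{u\})$. A part keeps each of its items that is accepted by at least one of its blocks.

Whether $Y$ accepts $u$ is independent of where $u$ is placed. As in (3), a block therefore accepts at most $Mt$ items of its own part in expectation. So a part keeps at most $M^2t$ items in expectation, which is the claimed size.

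Fix a block $Y_0$ of the first part, and let $A=G_t(Y_0)\subseteq P$. Call $o\in\mathcal O$ *lost* if $Y_0$ accepts $o$ but $o\notin P$. An item of the first part is never lost. If $o$ lies in another part, it is lost exactly when $Y_0$ is the only block that accepts it among $Y_0$ and the $M$ blocks of that part. With $o$ removed, these $M+1$ blocks are exchangeable. So $o$ is lost with probability at most $1/(M+1)$.

If $|A|=t$, then $V(A)\le3$. Take $e=3/M$. By Lemma 1 and consistency, $Y_0$ accepts every item of $J$, so every item of $J\setminus P$ is lost. Lemma 4 applies.

If $|A|<t$, then $Y_0$ accepts every item, so every item of $\mathcal O\setminus P$ is lost. Deleting these items from $\mathcal O$ gives

$$\frac{F(\mathcal O\cap P)}{F(\mathcal O)}\ge1-\frac1k\sum_{o\text{ lost}}(\|o\|^2+1).$$

In both cases the bound of Lemma 4 holds with $e=3/M$ and the sum taken over lost items. Its expectation is at least $(1-2/k)(\rho-11/M)$. $\blacksquare$

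### B.7 Proof of Theorem 7

*The instance.* Take orthonormal vectors $e_0$ and $(e_u)_{u\in\mathcal U}$ in $\mathbb R^{n+1}$. There are $k$ special items, each either hidden or visible, and $n-k$ decoys. Their positions are

$$\text{decoy: }e_u,\qquad\text{hidden: }\alpha e_0+\sqrt{1-\alpha^2}\,e_u,\qquad\text{visible: }-\beta e_0+\tau e_u.$$

The parameters are chosen below. Apply a uniformly random orthogonal transformation, and permute the identifiers uniformly at random. Neither operation changes $F(\mathcal O)$, so it suffices to bound the expectation over this randomness as well.

*Hidden items are rarely kept.* A hidden item shares its part with another special item with probability at most $k/l$. Suppose it does not, and that its part contains $N$ decoys. These $N+1$ items form a uniformly random orthonormal family with random identifiers, so they are exchangeable. The rule therefore keeps the hidden item with probability at most $k'/(N+1)$.

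The count $N$ is binomial with parameters $n-k$ and $1/l$, independently of the placement of the special items. Hence $\mathbb E[1/(N+1)]\le l/(n-k+1)\le2l/n$. The number $H$ of hidden items in the pool thus satisfies

$$\mathbb EH/k\le k/l+2k'l/n.\tag{4}$$

All distances below are bounded by an absolute constant. So hidden items add only $O(kH)$ to $\mathrm{val}(P)$, while $F(\mathcal O)=\Omega(k^2)$. By (4), it remains to compare sets without hidden items to the set of special items.

In (a) and (b), $d$ is the squared Euclidean distance and $\lfloor k/2\rfloor$ items are hidden. If at most $k$ points lie in a ball of squared radius $R$, the sum of their squared distances over ordered pairs is at most $2k^2R$.

*Case (a).* Take $\alpha=1$, $\beta=1+\sqrt2$ and $\tau=0$. All decoys and visible items are at squared distance $2$ from $-e_0$. The special items have variance $(2+\sqrt2)^2/4-O(1/k)$. The ratio is therefore at most

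$$\frac{8}{(2+\sqrt2)^2}+O(1/k)=\rho_{\rm neg}+O(1/k).$$

For cosine distance, map each point $z$ to the unit vector $(\omega z,\sqrt{1-\omega^2\|z\|^2})$, where $\omega=1/(3k)$. This preserves exchangeability. The cosine distance between two images is $\frac{\omega^2}2\|z-z'\|^2(1+O(\omega^2))$, so the same bound holds.

*Case (b).* Take $\alpha=\sqrt s$, $\beta=1/\sqrt s$ and $\tau=\sqrt{1-s}$. Put $g=2+1/s-s$. The distances between distinct items are:

| | decoy | hidden | visible |
|---|---|---|---|
| decoy | $2$ | $2$ | $g$ |
| hidden | $2$ | $2(1-s)$ | $g+2$ |
| visible | $g$ | $g+2$ | $2(1-s)$ |

This distance embeds isometrically in $\ell_1$, and so it is a metric. To see this, put $D=(1+s)^2/s$ and work in $L_1$ of a finite probability space. Send hidden items to the constant $0$ and visible items to the constant $D$. Send the decoys to $D$ times independent Bernoulli variables with mean $s/(1+s)$. Finally, give each special item a private coordinate of size $1-s$. The resulting distances are those in the table. A rule that uses only distances behaves identically on the two representations, which gives the claim about Manhattan distance.

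Write $\kappa=1-s^2$. All decoys and visible items are at squared distance $1+\kappa^2/(4s)$ from $-\frac{\kappa}{2\sqrt s}e_0$. The special items have variance

$$1-s+\frac{(1+s)^2}{4s}-O(1/k).$$

Up to $O(1/k)$, the ratio is at most

$$\frac{4s+\kappa^2}{1+6s-3s^2}.$$

The equation for $s$ gives $\kappa(3-s)=2$. So the numerator equals $\kappa\,(2s(3-s)+1-s^2)=\kappa(1+6s-3s^2)$, and the ratio is $\kappa=\rho_{\rm met}$.

*Case (c).* Let $d$ be the Euclidean distance. Take $\alpha=3/4$, $\beta=2$ and $\tau=1$, with $\lfloor3k/7\rfloor$ hidden items. Two decoys are at distance $\sqrt2$, as are two visible items. A decoy and a visible item are at distance $\sqrt6$. A set of $a$ decoys and $b$ visible items, with $a+b\le k$, has distance sum at most

$$\sqrt2(a^2+b^2)+2\sqrt6\,ab\le k^2\,\frac{\sqrt2+\sqrt6}2<1.9319\,k^2.$$

Two hidden items are at distance $\sqrt{14}/4$, and a hidden and a visible item are at distance $3$. So the special items have distance sum

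$$k^2\,\frac{9\sqrt{14}/4+72+16\sqrt2}{49}-O(k)>2.1029\,k^2-O(k).$$

The ratio is at most $0.9187+O(1/k)$. $\blacksquare$

### B.8 Proof of Proposition 8

Let $N=n/l$ and $L=\sqrt{N/3}$. Take orthonormal vectors $e_1,\dots,e_l,f_1,\dots,f_{k/2}$. For $i<l$, cluster $i$ consists of $N$ items at $e_i$, each with a small quality $q_0>0$. Cluster $l$ consists of $N-k$ items at $e_l$ and the $k$ items $e_l\pm Lf_j$, all with quality $0$.

Let $Z$ be the Gram matrix of the items. The k-means cost of a partition is $\operatorname{tr}Z-\operatorname{tr}(Z\Pi)$, where $\Pi$ projects onto the span of its indicator vectors (Zha et al., 2001). The matrix $Z$ has eigenvalue $N$ on the span of our $l$ indicators. Its other eigenvalues are $2L^2<N$ and $0$. So our partition is the unique optimum.

The centroids $e_1,\dots,e_l$ are equidistant, and cluster $l$ has the lowest median quality. It is therefore pruned, and it contains none of the $k$ items of highest quality. All items available to MUSS are within distance $\sqrt2$ of each other, whereas the items $e_l\pm Lf_j$ are at least $\sqrt2L$ apart. For small enough $q_0$, the ratio is at most $1/L$ plus an arbitrarily small term. Since $1/L=\sqrt{3l/n}$, it is at most $2\sqrt{l/n}$. $\blacksquare$
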